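# NECESSARY AND SUFFICIENT CONDITIONS FOR ENTROPY DUALITY WITH INFINITELY MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

The minimization of relative entropy under linear constraints has been a basic tool of statistical mechanics and statistics since the work of Khinchin and Kullback. Ben-Tal and Charnes [1] treated it, for general measures, as a convex program with an unconstrained dual. For finitely many bounded constraint functions, their Theorems 2–5 give a complete picture. The dual is bounded exactly when the primal is feasible, and then the primal is solvable and the two values agree. The dual is solvable exactly when some positive density is feasible, and then the primal solution is exponential. Their paper ends with the assertion that these results extend to constraints with values in a Hilbert space.

The case of finitely many constraints is by now well understood, through the work of Csiszár [2], Barndorff-Nielsen [3], Borwein and Lewis [4], Lewis [5], and Csiszár and Matúš [6]. For infinitely many constraints, Csiszár [2] placed the logarithm of the solution in a closure of the space of constraint functions. Rüschendorf and Thomsen [7] used closedness of such spaces to find the form of the solution for marginal constraints. Borwein [8] gave examples in which the exponential formula fails. The closest general result is due to Léonard [9]. For constraint functions with some exponential moment, he proves that an *extended* dual is solvable when the data lie in the intrinsic core of the set of moments of finite entropy. These results do not determine the constraint systems for which a positive feasible density makes the *original* dual solvable.

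This paper addresses that question. Let $V$ be the linear space of constraint functions, of any dimension.

- Assume only that some positive density integrates all of $V$. Then the dual is solvable without a gap for every prior if and only if $V$ is closed in measure and a positive feasible density exists (Theorem 1).
- Fix one prior, under which each member of $V$ has some exponential moment. Then a one-sided closedness condition is necessary and sufficient for the dual to be solvable without a gap at all strictly feasible data of finite value (Theorem 2). Adding steepness characterizes solvability of both problems, with equal values, at these data (Theorem 3).
- If the members of $V$ have all exponential moments, the one-sided condition holds exactly when $V$ is a closed subspace of $L^2$ satisfying a small-ball inequality (Theorem 4). Theorem 5 treats data that are merely feasible.

In particular, the closing assertion of [1] fails for every bounded operator of infinite rank on $L^1$. It does hold for certain infinite systems of unbounded constraints. To my knowledge these characterizations are new in infinite dimension.

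The sections are as follows:

1. Statement of the problem.
2. Preliminaries on function spaces.
3. Existence of multipliers.
4. Limits of multipliers.
5. The duality theory for Problem (A).
6. The cases of correlations and Fourier coefficients.
7. Generalizations.

## 1. STATEMENT OF THE PROBLEM

Let $(T,\mathcal F,dt)$ be a nonzero $\sigma$-finite measure space. Functions are real-valued and measurable, and are identified when equal a.e. *Convergence in measure* refers to any finite measure with the same null sets as $dt$. It makes the space $L^0$ of all such functions a complete metrizable topological vector space. A *prior* is a positive summable function $c$.

Let $V$ be a linear subspace of $L^0$ and $\theta$ a linear functional on $V$. A density $u\ge0$ is *admissible* if $u$ and all products $uv$, $v\in V$, are summable. It is *feasible* if in addition

$$\int uv\,dt=\theta(v)\qquad(v\in V).\tag{1}$$

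We call $\theta$ *feasible* if a feasible density exists, and *strictly feasible* if one exists that is positive a.e. The two problems are

$$\text{(A)}\qquad\inf\Big\{\int u\log\frac uc\,dt:\ u\text{ feasible}\Big\},$$

$$\text{(B)}\qquad\sup\Big\{\theta(v)-\int c\,e^{v-1}dt:\ v\in V\Big\}.$$

We write min or max when the extremum is attained.

The problems of [1] arise when $V$ is spanned by finitely many bounded functions. If $A$ is a bounded operator from $L^1(dt)$ into a Hilbert space $H$, and $b$ is in its range, the constraint $Au=b$ corresponds to $V=A^*H\subset L^\infty$ and $\theta(A^*x)=\langle x,b\rangle$.

Put $d\nu=e^{-1}c\,dt$ and write $u\,dt=q\,d\nu$. After dividing $c$, $u$ and $\theta$ by a common constant, we may assume $\nu(T)=1$. Integrals with no measure shown are taken with respect to $\nu$, and the words admissible and feasible are applied to $q$ as well. The objectives become

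$$J(q)=\int(q\log q-q),\qquad B(v)=\theta(v)-\int e^v.$$

We write $\theta_g(v)=\int gv$, and $h(\theta)$ for the value of (A). The function $h$ is convex and $h\ge-1$.

For feasible $q$ and $v\in V$,

$$J(q)-B(v)=\int(q\log q-q-qv+e^v).\tag{2}$$

The integrand is nonnegative and vanishes exactly where $q=e^v$. Hence $\inf(\mathrm A)\ge\sup(\mathrm B)$. Moreover, $\min(\mathrm A)=\max(\mathrm B)$ if and only if $e^v$ is feasible for some $v\in V$, and then $e^v$ and $v$ are the unique solutions.

## 2. PRELIMINARIES ON FUNCTION SPACES

Let $L$ be the space of functions $v$ with $\int e^{\lambda|v|}<\infty$ for some $\lambda>0$, and $M$ the subspace where this holds for all $\lambda$. The norm $\|\cdot\|$ of $L$ has unit ball $\{v:\int e^{|v|}\le2\}$. Let $Y=L\log L$, with norm $\|g\|_Y=\sup\{\int gv:\|v\|\le1\}$. We use the following standard facts [10].

These spaces are Banach lattices, $M$ is the closure of $L^\infty$ in $L$, and

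$$M^*=Y,\qquad Y^*=L,\qquad L\subset L^2\subset Y\subset L^1,$$

with continuous inclusions. Bounded functions are dense in $Y$. For $q\ge0$, $J(q)$ is finite exactly when $q\in Y$, and $J$ is bounded on bounded sets of nonnegative functions in $Y$.

Suppose $V$ is closed in measure and contained in $L^r(\rho\,d\nu)$, where $r\in\{1,2\}$ and $\rho$ is positive and summable. Then $V$ is complete in the norm of that space, and the following hold.

**(P1)** Norm convergence and convergence in measure agree on $V$, by the open mapping theorem. For each admissible $q$, the seminorm $\int q|v|$ is continuous on $V$, by the closed graph theorem.

**(P2)** If $r=1$, the unit ball of $V$ is uniformly integrable for $\rho\,d\nu$, and $V$ is reflexive (Kadec and Pełczyński [11]; see also [12]).

We also need Grothendieck's theorem [13]: a closed subspace of $L^2(\nu)$ contained in $L^\infty$ has finite dimension.

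For $V\subset L$ we consider two conditions.

**(W)** The ball $\{v\in V:\|v\|\le1\}$ is closed in measure.

**(H)** If $v_n\in V$, $v_n\to0$ in measure and $\|v_n^+\|\to0$, then $\|v_n\|\to0$.

## 3. EXISTENCE OF MULTIPLIERS

The first lemma is the usual subgradient argument of conjugate duality [14].

**Lemma 1.** *Suppose a positive admissible density exists. Let $Z$ be a normed space of linear functionals on $V$ that contains $\theta_q$ for every admissible $q$ with $J(q)<\infty$. Assume that each continuous linear functional on $Z$ is evaluation at an element of $V$. If $h$ is bounded above near $\theta\in Z$, then $\inf(\mathrm A)=\max(\mathrm B)$.*

**Proof.** The convex function $h$ has a subgradient $v\in V$ at $\theta$. Thus

$$\int qv-J(q)\le\theta(v)-h(\theta)$$

for every admissible $q$ with $J(q)<\infty$. Choose an admissible $p$ with $0<p\le1$ and take $q=\min(e^v,np)$. The function $s\mapsto sv-s\log s+s$ increases from $0$ to $e^v$ on $[0,e^v]$. Monotone convergence gives $\int e^v\le\theta(v)-h(\theta)$, that is, $B(v)\ge h(\theta)$. □

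When $V\subset L$, let $Z_V=\{\theta_g:g\in Y\}$, with the quotient norm inherited from $Y$.

**Lemma 2.** *Let $V\subset L$ satisfy (W) and (H). Suppose $\theta\in Z_V$ and*

$$\theta(v)<0\quad\text{for every nonzero }v\in V\text{ with }v\le0.\tag{3}$$

*Then $h$ is bounded above near $\theta$ in $Z_V$, and $\inf(\mathrm A)=\max(\mathrm B)$.*

**Proof.** By (W), the unit ball of $V$ is a closed convex subset of $L^2$, so it is weakly closed there. Since $L^2\subset Y$, it is weak\* closed in $L$. By the Krein–Šmulian theorem $V$ is weak\* closed, and therefore $Z_V^*=V$.

We claim that for some $R,\delta>0$,

$$R\|v^+\|\ge\theta(v)+\delta\|v\|\qquad(v\in V).\tag{4}$$

Otherwise there are $v_n\in V$ with $\|v_n\|=1$ and $n\|v_n^+\|<\theta(v_n)+1/n$. Then $\|v_n^+\|\to0$ and $\liminf\theta(v_n)\ge0$. Every weak\* cluster point $v$ lies in $V$ and satisfies $v\le0$ and $\theta(v)\ge0$, so $v=0$ by (3). Hence $v_n\to0$ weak\*, and

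$$\int|v_n|=2\int v_n^+-\int v_n\to0.$$

This contradicts (H) and proves (4).

The convex set $G=\{\theta_g:g\ge0,\ \|g\|_Y\le R\}$ has support function $R\|v^+\|$. By (4), the closure of $G-\theta$ contains the ball of radius $\delta$ about $0$ in $Z_V$.

Let $\eta\in Z_V$ have norm at most $\delta/2$, and put $x_1=2\eta$. Successively choose $a_k\in G-\theta$ within $\delta/2$ of $x_k$, and put $x_{k+1}=2(x_k-a_k)$. Then $\eta=\sum2^{-k}a_k$. Since $Y$ is complete, $G$ is closed under countable convex combinations, so $\theta+\eta\in G$. As $h$ is bounded above on $G$, Lemma 1 applies. □

The next lemma is known in substance [2, 9]. We include its short proof.

**Lemma 3.** *Let $V\subset M$. If (B) is bounded above, then $\min(\mathrm A)=\sup(\mathrm B)$. If $v$ solves (B), then $e^v$ is feasible.*

**Proof.** Let $\beta=\sup(\mathrm B)<\infty$. By the Hahn–Banach theorem, $\theta$ extends to a linear functional on $M$ dominated by the finite convex function $\beta+\int e^v$. The extension is bounded on the unit ball, so it is given by some $g\in Y$. Thus $\int(gv-e^v)\le\beta$ for all bounded $v$.

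Taking $v=-n1_{\{g<0\}}$ shows that $g\ge0$. Taking for $v$ the truncation of $\log g$ to $[-n,n]$ gives $J(g)\le\beta$ by monotone convergence. This proves the first assertion.

For the second, differentiate $B(v+sw)$ at $s=0$ for $w\in V$. Differentiation under the integral is allowed because $v,w\in M$. □

## 4. LIMITS OF MULTIPLIERS

We now show that solvability of (B) forces $V$ to contain certain limits in measure. The difficulty is that such convergence gives no control of the negative parts. We overcome it by building the density from the entire sequence.

**Lemma 4.** *Let $g>0$ be admissible. Suppose (B) has a solution for $\theta=\theta_q$ whenever $0<q\le g$. Then $\{v\in V:e^v\le g\}$ is closed in measure.*

**Proof.** Let $v_n$ belong to this set and tend to $w$ in measure. Passing to a subsequence, assume

$$\int_{E_n}g\le4^{-n},\qquad E_n=\{|v_n-w|>2^{-n}\}.$$

Then $v_n\to w$ a.e., so $s=\sum_{k\ge1}2^{-k}v_k$ converges a.e. For $\tau\in\{1/3,2/3\}$ put

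$$z_\tau=\tau w+(1-\tau)s,\qquad q=e^{z_\tau}.$$

The functions $y=\log g-w$ and $y_k=\log g-v_k$ are nonnegative, and

$$q=g\exp\Big(-\tau y-(1-\tau)\sum_k2^{-k}y_k\Big).$$

Consequently $0<q\le g$, $qy\le3g$ and $qy_n\le3\cdot2^ng$. Since $|v_n-w|\le y+y_n$,

$$\int q|v_n-w|\le2^{-n}\int g+3(1+2^n)4^{-n}\to0.\tag{5}$$

Consider the convex combinations

$$w_n=\tau v_n+(1-\tau)\Big(\sum_{k\le n}2^{-k}v_k+2^{-n}v_n\Big)\in V.$$

They satisfy $e^{w_n}\le g$. They converge to $z_\tau$ a.e. and, by (5), in $L^1(q\,d\nu)$. For $\theta=\theta_q$ it follows that

$$B(w_n)\to\int(qz_\tau-e^{z_\tau})=J(q).$$

A solution $v$ of (B) therefore makes (2) vanish, so $v=z_\tau$. Thus both $z_{1/3}$ and $z_{2/3}$ lie in $V$, and so does $w=2z_{2/3}-z_{1/3}$. Clearly $e^w\le g$. □

Inside $M$, condition (W) alone has a strong consequence. The proof combines a gliding hump argument, in the manner of [11], with Baire's theorem.

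**Lemma 5.** *If $V\subset M$ satisfies (W), then $V$ is closed in measure.*

**Proof.** It suffices to show that a sequence in $V$ tending to $0$ in measure tends to $0$ in norm. Indeed, any sequence in $V$ that converges in measure is then norm Cauchy, hence bounded, and (W) applies.

Suppose instead that $v_n\in V$, $\|v_n\|=1$ and $v_n\to0$ in measure. Since $v_n\in M$, we have $\int e^{|v_n|}=2$. But $e^{|v_n|}\to1$ in measure, so no subsequence is uniformly integrable. Hence

$$\int e^{2|v_n|}\to\infty.\tag{6}$$

The functions $e^{|v_n|/2}$ are bounded in $L^2$ and so tend weakly to $1$ there. Thus $\int e^{f+|v_n|/2}\to\int e^f$ for each $f\in M$. By induction we may pass to a subsequence for which

$$\int\exp\Big(\tfrac12\sum_{k\le n}|v_k|\Big)<2\quad\text{for all }n.$$

Then $\sum|v_k|$ has norm at most $2$. By (W), $s_\varepsilon=\sum\varepsilon_kv_k$ belongs to $V$ for every $\varepsilon\in\{-1,1\}^{\mathbb N}$.

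The function $\varepsilon\mapsto\int\cosh(2s_\varepsilon)$ is finite because $V\subset M$, and lower semicontinuous by Fatou's lemma. By Baire's theorem it is bounded by a constant $C$ on some cylinder set. For all large $n$, that cylinder contains $\varepsilon,\varepsilon'$ with $s_\varepsilon-s_{\varepsilon'}=2v_n$. Since $\cosh$ is even and convex, $\int\cosh(2v_n)\le C$. This contradicts (6). □

## 5. THE DUALITY THEORY FOR PROBLEM (A)

Our first result requires neither exponential moments nor a feasible density of finite entropy. Its standing assumption is necessary for any $\theta$ to be strictly feasible.

**Theorem 1.** *Suppose a positive admissible density exists, and let $\theta$ be a linear functional on $V$. Then $\inf(\mathrm A)=\max(\mathrm B)$ for every prior $c$ if and only if $V$ is closed in measure and $\theta$ is strictly feasible.*

**Proof.** *Sufficiency.* Fix a prior and a feasible $q>0$. Give $V$ the norm $|v|_q=\int q|v|$, and put $p=\min(q,1)$. Convergence in $L^1(p\,d\nu)$ implies convergence in measure. Hence (P1) and (P2) provide $\delta>0$ and $N\ge1$ such that

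$$\int p|v|\ge2\delta|v|_q,\qquad\int_{\{q>N\}}q|v|\le\delta|v|_q\qquad(v\in V).$$

The density $b=\min(q,N)+p$ is bounded and admissible, and

$$\int bv^+\ge\int\min(q,N)\,v+\int p|v|\ge\theta(v)+\delta|v|_q.\tag{7}$$

The set $G=\{\theta_{\varphi b}:0\le\varphi\le1\}$ is convex. It is weak\* compact in $V^*$, being a weak\* continuous image of an order interval of $L^\infty$. Its support function is $\int bv^+$, so by (7) it contains the ball of radius $\delta$ about $\theta$. Since $b$ is bounded, $h$ is bounded above on $G$. By (P1) and (P2), Lemma 1 applies with $Z=V^*$.

*Necessity.* We first show that for each measurable $W\ge0$ there are feasible densities $u_k$ with

$$\int u_kW\,dt<\infty,\qquad\sup_ku_k>0\ \text{ a.e.}\tag{8}$$

Choose a prior for which $ce^W$ is summable. Let $v$ solve (B), and let $q_k$ be a minimizing sequence for (A) with $J(q_k)<\infty$. By (2), $\int_{\{q_k=0\}}e^v\to0$, which gives the second part of (8). The first follows from $q_kW\le q_k\log q_k-q_k+e^W$.

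Now let $v_n\in V$ tend to $w$ in measure. We may assume convergence a.e., so that $R=\sup_n|v_n|$ is finite. Apply (8) with $W=e^{2R}$. Choose $\lambda_k>0$ with sum $1$ so that the positive function $u=\sum\lambda_ku_k$ satisfies $\int ue^{2R}dt<\infty$.

We do not yet know that $u$ is admissible. However, summing the identities $\int u_kv^-dt=\int u_kv^+dt-\theta(v)$ with weights $\lambda_k$ gives

$$\theta(v)=\int uv\,dt\quad\text{whenever }v\in V\text{ and }\int uv^+dt<\infty.\tag{9}$$

Take the prior $c=ue^{1-w}$. The objective of (B) is then $\theta(v)-\int ue^{v-w}dt$. By (9) and dominated convergence, its values at $v_n$ tend to $\int u(w-1)\,dt$.

Let $v$ solve (B) for this prior. Then $ue^{v-w}$ is summable and $v^+\le e^{v-w}+|w|$, so (9) applies to $v$. Therefore

$$\int u\,(1+v-w-e^{v-w})\,dt\ge0.$$

The integrand is negative wherever $v\ne w$ and zero elsewhere. Hence $w=v\in V$, and $V$ is closed in measure.

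Finally, let $p$ be positive and admissible. By (P1), $\int u_k|v|\,dt\le C_k|v|_p$ on $V$ for some constants $C_k$. Choose the weights so that also $\sum\lambda_kC_k<\infty$. Then $u$ is admissible, and it is feasible by (9). □

For a single prior, closedness in measure can be more than is needed. The exact condition involves only the set

$$K=\Big\{v\in V:\int e^v\le2\Big\}.$$

**Theorem 2.** *Fix a prior and suppose $V\subset L$. The following are equivalent.*

*(a) $\inf(\mathrm A)=\max(\mathrm B)$ for every strictly feasible $\theta$ with $\inf(\mathrm A)<\infty$.*

*(b) Problem (B) has a solution for $\theta=\theta_q$ whenever $q\in L^2$ is positive.*

*(c) $K$ is closed in measure.*

*(d) $V$ satisfies (W) and (H).*

*When they hold, the functionals $\theta$ in (a) form an open subset of $Z_V$.*

**Proof.** Since $L^2\subset Y$, (a) implies (b).

Assume (b), and let $v_n\in K$ tend to $w$ in measure. The functions $e^{v_n/4}$ are bounded in $L^4$ and converge in measure, so they converge in $L^2$. A subsequence is therefore dominated by some $g\in L^2$. Lemma 4 gives $w/4\in V$, and Fatou's lemma gives $w\in K$. This proves (c).

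Assume (c). The unit ball of $V$ lies in $K$, so (W) follows from Fatou's lemma. If (H) fails, then by taking a subsequence and rescaling we obtain $v_n\in V$ with

$$\|v_n\|\ge n,\qquad\|v_n^+\|\le2^{-n},\qquad\nu\{|v_n|>2^{-n}\}\le2^{-n}.$$

The function $f=\sum v_n^+$ has norm at most $1$. The series $\sum v_n$ converges absolutely a.e. Its partial sums are at most $f$, so they lie in $K$. Its sum $s$ thus belongs to $V\subset L$. But $0\le v_n^-\le f-s$, so $\|v_n\|\le1+\|f-s\|$ for all $n$. This contradiction proves (d).

Assume (d), and let $\theta$ be as in (a). Finiteness of $\inf(\mathrm A)$ gives $\theta\in Z_V$, and strict feasibility gives (3). Lemma 2 now proves (a).

Lemma 2 also shows that $h(2\theta'-\theta)<\infty$ for all $\theta'$ near $\theta$. Such a $\theta'$ is the midpoint of $\theta$ and $2\theta'-\theta$, so it is strictly feasible and has finite value. This proves the last assertion. □

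Interiority is usually assumed in order to obtain multipliers. The last assertion shows that, for $V\subset L$, it follows from their existence at all strictly feasible data of finite value.

We turn to primal attainment. Let $D=\{v\in V:\int e^v<\infty\}$. Call $V\subset L$ *steep* if the relations

$$v\in V,\quad e^v\in Y,\quad\eta\in Z_V,\quad\eta(w-v)\le0\ \text{ for all }w\in D\tag{10}$$

imply $\eta=0$. In finite dimension this says that no boundary point of $D$ gives a density with finite moments, which is the steepness condition of [3].

**Theorem 3.** *Fix a prior and suppose $V\subset L$. Then $\min(\mathrm A)=\max(\mathrm B)$ for every strictly feasible $\theta$ with $\inf(\mathrm A)<\infty$ if and only if $K$ is closed in measure and $V$ is steep. The solutions are then related by $u=ce^{v-1}$.*

**Proof.** Assume the two conditions. By Theorem 2, (B) has a solution $v$. For $w\in D$, the quotients $(e^{v+s(w-v)}-e^v)/s$ decrease to $e^v(w-v)$ as $s\downarrow0$, and are summable at $s=1$. Optimality and monotone convergence give

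$$\theta(w-v)\le\int e^v(w-v).$$

With $w=0$ this yields $\int ve^v\le\theta(v)$, so $e^v\in Y$. Now (10) holds for $\eta=\theta-\theta_{e^v}$. Steepness makes $e^v$ feasible, and (2) gives the conclusion.

Conversely, assume the duality statement. Then $K$ is closed by Theorem 2. Let $v,\eta$ satisfy (10). By the openness in Theorem 2, $\theta=\theta_{e^v}+\varepsilon\eta$ is strictly feasible with finite value for small $\varepsilon>0$. For this $\theta$ and every $w\in D$,

$$B(w)-B(v)\le\int\big(e^v(w-v)-e^w+e^v\big)\le0.$$

Thus $v$ solves (B). By (2), the solution of (A) is $e^v$. Hence $\theta=\theta_{e^v}$ and $\eta=0$. □

**Theorem 4.** *Fix a prior and suppose $V\subset M$. The following are equivalent.*

*(a) The conditions of Theorem 2 hold.*

*(b) $V$ is closed in measure.*

*(c) $V$ is closed in $L^2$, and for some $\delta>0$,*

$$\nu\{|v|\ge\delta\|v\|_2\}\ge\delta\qquad(v\in V).\tag{11}$$

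*In this case, for any linear $\theta$, Problem (B) has a solution $v$ if and only if $\theta$ is strictly feasible. Then $\min(\mathrm A)=\max(\mathrm B)$ and $u=ce^{v-1}$ solves (A).*

*If $V\subset L^\infty$, conditions (a)–(c) hold if and only if $\dim V<\infty$.*

**Proof.** Lemma 5 shows that (a) implies (b). By Fatou's lemma, (b) implies that $K$ is closed, which is (a).

Assume (b). Then $V$ is closed in $L^2$. If (11) failed for every $\delta$, a sequence in $V$ of $L^2$ norm one would tend to $0$ in measure, contrary to (P1). Conversely, under (11) a sequence in $V$ that is Cauchy in measure is Cauchy in $L^2$. Thus (c) implies (b).

The duality assertions follow from Theorem 1, Lemma 3 and (2). The last assertion follows from Grothendieck's theorem and the closedness of finite-dimensional subspaces of $L^0$. □

Thus, for every bounded operator of infinite rank from $L^1(dt)$ into a Hilbert space, and every prior, there are strictly feasible data of finite value for which (B) has no solution.

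It remains to treat data that are merely feasible. We use facial reduction, as is done for finitely many constraints in [5, 6]. Call $S\in\mathcal F$ a *face* if, whenever $q,q'$ are admissible, $\theta_q=\theta_{q'}$, and $q$ vanishes off $S$, then $q'$ also vanishes off $S$. The set $T$ is a face, and so is any countable intersection of faces. Write $V_S$ for the space of restrictions to $S$ of members of $V$.

**Theorem 5.** *Fix a prior and suppose $V\subset M$. The following are equivalent.*

*(a) For every feasible $\theta$, Problem (A) has a solution of the form $u=1_S\,ce^{v-1}$, with $S\in\mathcal F$ and $v\in V$.*

*(b) For every face $S$, the space $V_S$ is closed in measure.*

*In this case the conclusions of Theorem 4 hold. Moreover, (B) is bounded above if and only if $\theta$ is feasible, and then $\min(\mathrm A)=\sup(\mathrm B)$.*

**Proof.** Assume (a), and let $S_0$ be a face of positive measure. Take $q\in L^2$ positive on $S_0$ and zero elsewhere. Let $q_*=1_Se^v$ solve (A) for $\theta_q$. Since $S_0$ is a face, $S\subset S_0$ up to a null set.

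Put $\psi(x)=x\log x-x$. The quotients

$$\frac{\psi(q_*+s(q-q_*))-\psi(q_*)}{s}$$

decrease as $s\downarrow0$, are summable at $s=1$, and tend to $-\infty$ on $S_0\setminus S$. Their integrals are nonnegative by optimality, so $S_0\setminus S$ is null.

By (2), the restriction of $v$ solves the dual problem on $S_0$. Thus $V_{S_0}$ satisfies condition (b) of Theorem 2, and it is closed in measure by Theorem 4.

Now assume (b), and let $q$ be feasible for $\theta$. Among the faces off which $q$ vanishes, choose one, $S$, of least measure. It exists because countable intersections of faces are faces. All feasible densities vanish off $S$. If $S$ is null, the zero density is the required solution.

Otherwise regard $\theta$ as a functional on $V_S$. By (P1) it is continuous for the $L^2(S)$ norm. It is therefore represented by a function in $L^2(S)$, and belongs to $Z_{V_S}$.

To check (3) on $S$, suppose $v\in V$, $v\le0$ on $S$, and $\theta(v)\ge0$. Then $q$ vanishes off $S'=S\cap\{v=0\}$. This set is a face. Indeed, if an admissible $g$ vanishes off $S'$ and an admissible $g'$ has the same moments, then $g'$ vanishes off $S$ and $\int g'v=0$, so $g'$ vanishes off $S'$. By minimality, $v=0$ a.e. on $S$.

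Since $V_S$ is closed in measure, it satisfies (W) and (H) by Theorem 4. Lemmas 2 and 3, applied on $S$, give $v\in V$ such that $1_Se^v$ is feasible. It is optimal by (2) on $S$. This proves (a).

Since $T$ is a face, (b) implies that Theorem 4 applies. By (a), every feasible $\theta$ has finite value, so (B) is bounded above. Lemma 3 gives the converse and the equality of values. □

A finite-dimensional $V$ always satisfies (b). Theorems 4 and 5 therefore contain Theorems 2–5 of [1] for bounded constraint functions.

## 6. THE CASES OF CORRELATIONS AND FOURIER COEFFICIENTS

**Correlations of infinitely many spins.** Let $T=\{-1,1\}^{\mathbb N}$, with $\nu$ the uniform product measure. Let $V$ be the closed span in $L^2$ of the functions $1$, $t_i$ and $t_it_j$ $(i<j)$. We show that $V$ satisfies Theorem 5(b), so that all the conclusions of [1] hold for this infinite system.

Bonami's inequality [15] gives $\|v\|_p\le(p-1)\|v\|_2$ for $v\in V$ and $p\ge2$. Hence $\|v\|\le C\|v\|_2$. Since bounded functions are dense in $V$, we have $V\subset M$.

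Let $\nu(S)>0$. Below, $C$ denotes constants depending only on $S$. It suffices to prove that every $v\in V$ agrees on $S$ with some $v'\in V$ satisfying

$$\|v'\|_2\le C\|1_Sv\|_2.\tag{12}$$

Then $V_S$ is closed in $L^2(S)$, and its $L^4$ and $L^2$ norms are equivalent. The Paley–Zygmund inequality gives (11) on $S$, so $V_S$ is closed in measure.

A cylinder of level $N$ is obtained by fixing $t_1,\dots,t_N$. Call it *dense* if $S$ occupies at least $323/324$ of its measure. On a dense cylinder $\Gamma$, the Cauchy–Schwarz inequality and the case $p=4$ of Bonami's inequality give

$$\int_\Gamma v^2\le2\int_{\Gamma\cap S}v^2\qquad(v\in V).\tag{13}$$

By martingale convergence, any cylinder meeting $S$ in positive measure contains dense cylinders of all large levels.

Choose a dense cylinder, of level $N$ say. Let $\Sigma$ be the set of $\sigma\in\{-1,1\}^N$ whose cylinders meet $S$ in positive measure. Choose $N'\ge N$ so that each of these contains a dense cylinder of level $N'$. Write

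$$v=Q+\sum_{j>N'}\langle a_j,(1,t_1,\dots,t_N)\rangle\,t_j+f,$$

where $Q$ collects the terms $t_it_j$ with $N<i<j$, $a_j\in\mathbb R^{N+1}$, and $f\in V$ depends only on $t_1,\dots,t_{N'}$.

By (13) on the first cylinder and orthogonality, $\|Q\|_2\le C\|1_Sv\|_2$. Applying (13) to $v-Q$ on the cylinders of level $N'$ gives

$$\sum_{j>N'}\langle a_j,(1,\sigma)\rangle^2\le C\|1_Sv\|_2^2\qquad(\sigma\in\Sigma).$$

Replace each $a_j$ by its orthogonal projection on the span of the vectors $(1,\sigma)$, $\sigma\in\Sigma$. This leaves $v$ unchanged on $S$, and the middle sum now has $L^2$ norm at most $C\|1_Sv\|_2$. Consequently $\|1_Sf\|_2\le C\|1_Sv\|_2$. Since $f$ lies in a fixed finite-dimensional subspace of $V$, it agrees on $S$ with a member of that subspace of norm at most $C\|1_Sf\|_2$. This proves (12).

**Fourier coefficients.** Let $T=\mathbb R/\mathbb Z$, with $\nu$ Lebesgue measure. For a set $E$ of positive integers, let $V$ consist of the functions in $L$ with spectrum in $E\cup\{0\}\cup(-E)$.

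Condition (W) holds, since a sequence that is bounded in $L$ and converges in measure converges in $L^1$. Fejér means show that trigonometric polynomials are weak\* dense in $V$. For densities in $Y$, the constraints therefore prescribe exactly the Fourier coefficients on $E\cup\{0\}$.

The space $V$ is steep. Indeed, if (10) holds and $m\in V$ is bounded, then $v+\lambda m\in D$ for every real $\lambda$. Hence $\eta(m)=0$, and $\eta=0$ by weak\* density. Only (H) remains to be checked, and it depends on the arithmetic of $E$.

Suppose $E$ contains no multiple of some $k\ge2$. Then

$$\sum_{j=0}^{k-1}v(t+j/k)=k\int v\qquad(v\in V).$$

If $v_n\to0$ in measure, this identity gives $\int v_n\to0$. It also gives $\|v^-\|\le(k-1)\|v^+\|+k\|1\|\,|\int v|$. Hence (H) holds.

By Theorem 3, for every positive $q\in L\log L$, the minimizer of $J$ with the same coefficients as $q$ on $E\cup\{0\}$ is $e^v$ for some $v\in V$. This covers the primes, with $k=4$, and the odd integers, with $k=2$. In the latter case $V$ contains every $v\in L$ with $v(t+\frac12)=-v(t)$, so it is not closed in measure. The condition of Theorem 2 is thus strictly weaker than closedness of $V$ in measure.

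Now let $E=\{p-1:p\text{ prime}\}$. Green [16, Theorem 1.2] constructed nonnegative cosine polynomials $P_N\in V$ of degree at most $N$, with $P_N(0)=1$ and $\int P_N=O(N^{-\kappa})$ for some $\kappa>0$. By Bernstein's inequality, $P_N\ge\frac12$ on an interval of length $1/(2\pi N)$ about its maximum. Hence

$$\|P_N\|\ge\frac1{2\log(4\pi N)}.$$

The functions $-P_N/\|P_N\|$ are nonpositive, have norm one, and tend to $0$ in $L^1$. So (H) fails. By Theorem 2 there is a positive $q\in L^2$ for which (B) has no solution in $V$.

## 7. GENERALIZATIONS

Replacing $c$ by $ce^{v_0}$, with $v_0\in D$, shifts both optimal values by the same constant and translates the dual variable. Theorems 2 and 3 therefore apply, after this change of prior, whenever $D$ has an algebraic interior point in $V$. For a single prior without this property we have only the sufficient condition supplied by Theorem 1.

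Theorem 1 also extends to other integrands that satisfy the range condition on the derivative used in Section 7 of [1].

**Proposition.** *Let $\gamma:[0,\infty)\to\mathbb R$ be continuous and strictly convex. Suppose it is differentiable on $(0,\infty)$ and $\gamma'$ maps $(0,\infty)$ onto $\mathbb R$. Put $\gamma^*(x)=\sup_{s\ge0}(sx-\gamma(s))$. Then Theorem 1 holds for the objectives*

$$\int c\,\gamma(u/c)\,dt\qquad\text{and}\qquad\theta(v)-\int c\,\gamma^*(v)\,dt.$$

**Proof.** The function $\gamma$ is bounded below. Its conjugate is finite, strictly convex and greater than $-\gamma(0)$, with positive derivative $r=(\gamma')^{-1}$. Take $d\nu=c\,dt$. The proof of Lemma 1 applies with $q=\min(r(v),np)$. The sufficiency proof is then unchanged, since $\gamma$ is bounded on bounded intervals.

For necessity, the integrand in (2) becomes $\gamma(q)+\gamma^*(v)-qv$, which is positive where $q=0$. Choosing a prior with $c\gamma^*(W)$ summable gives (8) as before.

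Given $v_n\to w$ a.e. and $R=\sup|v_n|$, use

$$W=1+R+\frac{1+|\gamma^*(R)|+|\gamma(0)|}{r(w)}$$

to construct a positive $u$ satisfying (9), with $uW$ summable. Take the prior $c=u/r(w)$. By dominated convergence, the dual values at $v_n$ tend to $\int(uw-c\gamma^*(w))\,dt$.

A dual solution $v$ has $c\gamma^*(v)$ summable, and

$$u(v-w)\le c\big(\gamma^*(v)-\gamma^*(w)\big),$$

with equality only where $v=w$. This inequality makes $uv^+$ summable, so (9) applies. Optimality of $v$ then forces equality a.e., and $w=v\in V$. Strict feasibility follows exactly as in Theorem 1. □
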